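# Linear Speedup Survives Byzantine Workers: Optimal Rates for Fully Decentralized Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fully decentralized federated learning (FL) dispenses with a trusted server. If all $m$ workers are honest, $S$ communication rounds with $K$ stochastic gradients per worker per round give the non-convex rate $O(1/\sqrt{mKS})$, a linear speedup in $m$. If a fraction $\delta$ of the workers is Byzantine, the best rate known to us has leading term $\sqrt{(\delta+1/m)/(KS)}$, so the speedup stops at $1/\delta$ workers. We show that this loss is avoidable. For $\delta\le 1/10$, we give a serverless, polynomial-time algorithm whose leading term is $O(1/\sqrt{mKS})$. The attackers add only $O(\delta G^2+\delta\sigma^2/(KS))$, where $G^2$ measures heterogeneity and $\sigma^2$ is the gradient variance. These three terms are minimax optimal up to absolute constants. The proof rests on two results of independent interest: an online robust mean estimator that loses only a constant factor against the optimal offline bound, and a logarithm-free spectral bound for adaptively generated noise with only two moments.

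## 1 Introduction

In federated learning, $m$ workers jointly minimize an average of local losses while keeping their data. When only an unknown set $\mathcal H\subseteq[m]$ of workers follows the protocol, the problem is

$$\min_{x\in\mathbb R^p} f(x):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(x), \tag{1}$$

where $f_i$ is the expected loss on the data of worker $i$. Three difficulties arise.

**(C1) Heterogeneous data.** The functions $f_i$ differ, so honest workers disagree about the descent direction.

**(C2) No trusted server.** A coordinator may fail or be compromised.

**(C3) No trusted peers.** The same is true of the workers. One malicious worker can move a linear average anywhere.

Zhang et al. [1] addressed (C1) and (C2) with NET-FLEET, which has rate $O(1/\sqrt{mKS})$. This linear speedup is a main reason to train collaboratively: doubling the number of workers halves the work of each.

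Defenses against (C3) give up this benefit. With a fraction $\delta$ of Byzantine workers, the standard guarantee for the squared gradient norm after $N=KS$ stochastic gradients per worker is

$$O\Big(\sqrt{\big(\tfrac1m+\delta\big)\tfrac{L\Delta\sigma^2}{N}}+\delta G^2\Big), \tag{2}$$

up to lower-order terms [7, 8, 9, 10]. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. For constant $\delta$, the first term is that of a single worker training alone. Moreover, (2) is optimal among methods that use a robust aggregation rule as a black box [13]. This leaves a basic question:

*Is linear speedup possible when there is no server and a constant fraction of the workers is malicious?*

We prove that it is. Our contributions are as follows.

- **Linear speedup under attack.** We introduce RECAP (**Re**cursively **C**orrected **A**ggregation among **P**eers). It removes $\delta$ from the square root in (2), assuming only bounded variance of the noise. With $K=1$ on a complete graph, the extra rounds that attackers cause in reaching error $\epsilon^2+O(\delta G^2)$ fall from order $\delta\epsilon^{-4}$ to order $\delta\epsilon^{-2}$. To our knowledge, this is new even with a trusted server and identically distributed data.

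- **Optimality.** After a transient period, our rate matches a lower bound for all protocols, up to absolute constants.

- **Two tools.** We remove the $\log T$ factor from the online robust mean estimation bound of Kane et al. [22] in the bounded-covariance case. We also prove a spectral bound for heavy-tailed noise whose distribution is chosen adaptively.

Section 2 reviews earlier work. Section 3 gives the model and the algorithm, Section 4 states the results, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Related Work

**1) Decentralized FL without faults.** Lian et al. [2] proved linear speedup for decentralized SGD. NET-FLEET [1] combines local updates with gradient correction, needs no heterogeneity bound, and allows $K=S^{1/3}/m$. Sharper communication bounds appear in [3, 4], and bandwidth constraints are treated in [5]. The leading term $1/\sqrt{mKS}$ is optimal by [6]. These works assume that every worker is honest.

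**2) Byzantine-robust optimization.** Karimireddy et al. [7, 8] obtained (2) by combining worker momentum with robust aggregation; see also [9]. Serverless methods appear in [10, 11]. We use the nearest-neighbor averaging of [9, 10] to keep the models together. For almost surely bounded noise, Allen-Zhu et al. [12] filter workers by their accumulated gradients and need $\tilde O((\delta^2+1/m)\epsilon^{-4})$ iterations, which also saturates in $m$.

The lower bound of Shi et al. [13] takes the worst case over aggregators that satisfy a one-step robustness inequality. It does not cover our aggregator. The floor $\delta G^2$ is unavoidable [8, 18], and for convex function-value error so is the saturation of the speedup [14].

Stronger models avoid saturation. Gorbunov et al. [15] let peers recompute one another's gradients on shared data. The works [16, 17] reuse all local samples in every iteration and rely on uniform convergence, which introduces dimension factors and further assumptions on the losses. Our result uses local data only, uses each sample once, and is dimension-free.

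**3) Robust mean estimation.** Spectral filtering is due to Diakonikolas et al. [19], and we use its standard weighted form (see [20]). For independent heavy-tailed samples, the existence of a large well-behaved subset is studied in [21].

The closest work in technique is that of Kane, Diakonikolas, Xiao and Liu [22]. They regard the whole history of a sensor as one point and estimate the mean online. Their general bound loses a factor $\log T$ in Euclidean error over $T$ steps. They remove it, with inefficient algorithms, under additional assumptions that include a product structure.

We adopt their viewpoint, but their theorem does not suffice here. The logarithm would make the heterogeneity floor grow with time. In addition, gradient histories are dependent across workers, because each query point depends on everyone's earlier reports.

## 3 Problem Statement and Algorithm Design

### 3.1 Decentralized Federated Learning with Byzantine Workers

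The workers are the vertices of an undirected graph. In each of $S$ rounds, a worker may compute $K$ stochastic gradients on fresh independent samples and then send messages to its neighbors.

At most $q$ workers are Byzantine. The bound $q$ is known, and we write $\delta=q/m$ and $h=|\mathcal H|\ge m-q$. The Byzantine set is fixed but unknown. Its members may collude and may send different messages to different receivers. They see everything except samples that have not yet been drawn.

We require an **exchange procedure** that takes $D$ rounds and delivers each honest worker's message, unaltered and correctly attributed, to every honest worker. Messages attributed to Byzantine workers are arbitrary and may differ between receivers. A missing message is read as zero. Such a procedure exists in each of the following cases.

- **(a)** The graph is complete. Then $D=1$.
- **(b)** The graph is known and $(2q+1)$-vertex-connected. Send copies along $2q+1$ fixed internally disjoint paths and take the majority, as in [28]. Then $D$ is the largest path length. For $q=0$, this covers every connected graph, with $D$ its diameter.
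- **(c)** Workers have unforgeable signatures, and the honest workers induce a connected subgraph of diameter at most $D$. Each worker forwards the first validly signed message it sees for each sender and iteration.

Each honest worker outputs a point $\hat x^i$. The *risk* is $\mathbb E\,\frac1h\sum_{i\in\mathcal H}\|\nabla f(\hat x^i)\|^2$.

### 3.2 The RECAP Algorithm

In one iteration, attackers can hide a common bias inside the sampling noise. Repeating this makes their histories correlated, whereas the noise histories of honest workers are nearly orthogonal. Each worker therefore runs its own copy of an aggregator that examines entire histories.

> **Algorithm 1: RECAP at worker $i$.**
>
> Input: common initial point $x^0$, step size $\eta$, number of iterations $T$, batch size $n$.
>
> Set $x_1^i=x^0$. For $t=1,\dots,T$:
>
> 1. Let $g_t^i$ be the average of $n$ fresh stochastic gradients at $x_t^i$.
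> 2. Exchange $(x_t^i,g_t^i)$ with all workers.
> 3. Among the $m$ models received, including its own, average the $m-q$ nearest to $x_t^i$. Call the result $\tilde x_t^i$.
> 4. Pass the $m$ gradients to the local copy of Algorithm 2, with $b=2q$ and $\gamma_0=\sigma^2/n$. Call its output $v_t^i$.
> 5. Set $x_{t+1}^i=\tilde x_t^i-\eta v_t^i$.

To describe the aggregator, let $g_t^1,\dots,g_t^m$ be its inputs at time $t$ and $v_t$ its output. Stack the history of worker $j$ as $a_t^j=(g_1^j,\dots,g_t^j)\in\mathbb R^{tp}$. Let $A_t$ be the matrix with these columns, and let $V_t=(v_1,\dots,v_t)$. For nonzero weights $w\in[0,1]^m$, define

$$|w|=\sum_jw_j,\qquad \bar a_w=\frac{A_tw}{|w|},\qquad \Sigma_t(w)=\sum_jw_j(a_t^j-\bar a_w)(a_t^j-\bar a_w)^\top .$$

Let $\mathcal Y(w)$ be the set of $y\in\mathbb R^m$ with $\sum_jy_j=1$ and $y_j=0$ whenever $w_j=0$. Entries of $y$ may be negative. Put

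$$\|y\|_w^2=\sum_{j:\,w_j>0}\frac{y_j^2}{w_j},\qquad E_t(y)=\|A_ty-V_t\|^2,\qquad E_0=0 .$$

Thus $E_t(y)$ measures how far the past outputs are from those of the fixed weighting $y$.

> **Algorithm 2: History aggregator.**
>
> Input: budget $b\le m/5$ and $\gamma_0>0$. Initialize $w=\mathbf 1$ and $\gamma=\gamma_0$. At time $t$:
>
> 1. **Filter.** While $\lambda_{\max}(\Sigma_t(w))>\gamma$:
>    - take a top unit eigenvector $e$ and set $\tau_j=\langle e,a_t^j-\bar a_w\rangle^2$;
>    - with $\tau_{\max}=\max_{j:w_j>0}\tau_j$, replace each $w_j$ by $w_j(1-\tau_j/\tau_{\max})$;
>    - if $|w|<m-2b$, *reset*: $w\leftarrow\mathbf 1$ and $\gamma\leftarrow4\gamma$.
> 2. **Correct.** Let $y_t$ maximize $E_{t-1}(y)-4\gamma\|y\|_w^2$ over $y\in\mathcal Y(w)$.
> 3. **Output** $v_t=\sum_jy_{t,j}\,g_t^j$.

**Remark 1.** The filter controls every *fixed* weighting of the histories, but its own weights change over time. Step 2 bridges this gap by following the weighting that disagrees most with the past outputs, subject to a penalty. The underlying completion of squares is related to Parrott's theorem [23] and to $H^\infty$ filtering [24].

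**Remark 2.** The histories need not be stored. Both steps depend only on $A_t^\top A_t$ and $A_t^\top V_t$ and their previous values, which take $O(m^2)$ memory and $O(m^2p)$ operations to update. Step 2 maximizes a strictly concave quadratic, so it is one linear solve of size at most $m+1$. Between two resets there are at most $m$ filter passes, each an $m\times m$ eigenvalue problem.

## 4 Theoretical Performance Analysis

Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** For some $L,\Delta,\sigma>0$ and $G,B\ge0$:

1. $f(x^0)-\inf f\le\Delta$.
2. Each $f_i$, $i\in\mathcal H$, has an $L$-Lipschitz gradient.
3. The stochastic gradients of each honest worker are unbiased and have mean squared error at most $\sigma^2$.
4. If $q\ge1$, then $\frac1h\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2+B^2\|\nabla f(x)\|^2$ for all $x$.

Items 1–3 are the assumptions of [1]. Without attackers, the heterogeneity remains arbitrary.

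**Theorem 1 (Convergence of RECAP).** *There is an absolute constant $c_0>0$ with the following property. Suppose that Assumption 1 holds, $\delta\le1/10$, $\delta B^2\le c_0$ and $S\ge2D$. Set*

$$\eta=\frac{c_0}{L},\qquad T=\min\Big\{\Big\lfloor\frac S{2D}\Big\rfloor,\Big\lceil\frac{\sqrt{L\Delta mKS}}{\sigma}\Big\rceil\Big\},\qquad n=K\Big\lfloor\frac S{2T}\Big\rfloor .$$

*Then RECAP uses at most $S$ rounds. Under every attack, with $\bar x_t=\frac1h\sum_{i\in\mathcal H}x_t^i$,*

$$
\begin{aligned}
&\frac1T\sum_{t=1}^T\mathbb E\Big[\|\nabla f(\bar x_t)\|^2+\frac{L^2}h\sum_{i\in\mathcal H}\|x_t^i-\bar x_t\|^2\Big]\\
&\qquad\le C\Big(\sqrt{\frac{L\Delta\sigma^2}{mKS}}+\frac{DL\Delta}S+\Big(\delta+\frac1m\Big)\frac{\sigma^2}{KS}+\delta G^2\Big).
\end{aligned}\tag{3}
$$

The left side is the convergence metric of [1]. If each worker outputs a uniformly random iterate among $x_1^i,\dots,x_T^i$, smoothness shows that the risk is at most twice this quantity. The algorithm does not need to know $G$ or $B$. A restriction of the form $\delta B^2=O(1)$ is necessary [18].

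**Corollary 2 (Linear Speedup).** *In the setting of Theorem 1, suppose that $S\ge D^2mKL\Delta/\sigma^2$ and $KS\ge m\sigma^2/(L\Delta)$. Then the risk is*

$$O\Big(\sqrt{\frac{L\Delta\sigma^2}{mKS}}+\delta G^2\Big).$$

In particular, for identically distributed data, a network in which a tenth of the workers are malicious converges at the same order as an entirely honest one. The next result shows that only the transient term $DL\Delta/S$ in (3) could be improved.

**Theorem 3 (Optimality).** *Let $\delta\le1/10$. For every graph and every randomized protocol, even one with a trusted server, there are an instance satisfying Assumption 1, in some dimension, and an attack for which the risk is at least*

$$c\,\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{mKS}}+\Big(\delta+\frac1m\Big)\frac{\sigma^2}{KS}+\delta G^2\Big\}. \tag{4}$$

*Consequently, under the conditions of Theorem 1 and for $S\ge D^2mKL\Delta/\sigma^2$, expression (4) is the minimax risk up to absolute constants.*

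The transient term does not depend on $\delta$. A term of this form is already needed without attackers, for zero-respecting algorithms on worst-case graphs with unrestricted heterogeneity [3].

### 4.1 Proof Sketch of Theorem 1

The proof uses three lemmas. Define

$$X=\sum_{t=1}^T\|\nabla f(\bar x_t)\|^2,\quad Q_t=\frac1h\sum_{i\in\mathcal H}\|x_t^i-\bar x_t\|^2,\quad Y=\frac1h\sum_{i\in\mathcal H}\sum_{t=1}^T\|v_t^i-\nabla f(\bar x_t)\|^2 .$$

The first lemma shows that only the *total* aggregation error $Y$ matters.

**Lemma 1 (Descent and consensus).** *If $\delta\le1/10$ and $\eta\le1/L$, then every execution satisfies*

$$X\le\frac{2\Delta}\eta+650\,Y,\qquad\sum_{t=1}^TQ_t\le650\,\eta^2Y .$$

The second lemma is deterministic. For $I\subseteq[m]$, let $\Gamma_T(I)=\lambda_{\max}(\Sigma_T(\mathbf 1_I))$. Equivalently,

$$\Gamma_T(I)=\max\Big\{\|A_Tz\|^2:\ \operatorname{supp}z\subseteq I,\ \sum_jz_j=0,\ \|z\|\le1\Big\}. \tag{5}$$

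**Lemma 2 (Online aggregation at the offline rate).** *For every input sequence, every $T$, and every $I\subseteq[m]$ with $|I|\ge m-b$, Algorithm 2 satisfies*

$$\sum_{t=1}^T\Big\|v_t-\frac1{|I|}\sum_{j\in I}g_t^j\Big\|^2\le4500\,\frac b{m^2}\max\{\Gamma_T(I),\gamma_0\}.$$

Suppose that the uncorrupted histories have empirical covariance at most the identity, and take $\gamma_0=1$. Then $\Gamma_T(I)\le m$, and the Euclidean error is $O(\sqrt{b/m})$ for every $T$. This is the optimal offline order. The corresponding bound in [22] is $O(\sqrt{b/m}\,\log T)$.

Bounding each iteration separately would give $\Gamma_T=O(mT)$ for unit-variance noise, which leads back to (2). The third lemma replaces $mT$ by $m+T$, apart from a diagonal term that absorbs heavy tails.

**Lemma 3 (Spectrum of adapted noise).** *Let $\Xi_1,\dots,\Xi_T$ be $p\times h$ random matrices adapted to a filtration $(\mathcal F_t)$. Suppose that, given $\mathcal F_{t-1}$, the columns of $\Xi_t$ are independent, have mean zero, and have expected squared norm at most $s^2$. Then there are a random scalar $u\ge0$ and a random diagonal matrix $\Lambda\succeq0$ such that*

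$$\sum_{t=1}^T\Xi_t^\top\Xi_t\preceq u\,\mathrm{Id}+\Lambda,\qquad\mathbb Eu\le C(h+T)s^2,\qquad\mathbb E\Lambda_{ii}\le CTs^2\ \text{ for all }i.$$

We apply Lemma 2 to the honest workers other than the $q$ with the largest $\Lambda_{ii}$. With $s^2=\sigma^2/n$, the noise contributes $O(Ts^2/m+\delta s^2)$ to $\mathbb EY$. The attackers' share $\delta s^2$ is thus paid once over the whole run, where a one-step analysis pays it $T$ times. Lemma 1 then gives (3).

## 5 Conclusion

A constant fraction of Byzantine workers does not prevent linear speedup in non-convex federated learning, even without a server. Their cost is the additive term $\delta(G^2+\sigma^2/(KS))$, which is already unavoidable when estimating one scalar mean.

The study is theoretical, and we have not optimized the constants or the tolerance $1/10$. On a complete graph, RECAP sends two vectors in each direction of a link per iteration. On sparse graphs it relays individual reports, so its messages are longer than those of gossip methods. Obtaining (3) there with short messages remains open.

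## Appendix A: Proof of Main Results

### A.1 Proof of Lemma 1

We first bound the error of nearest-neighbor averaging, as in [9, 10]. Fix $t$ and $i\in\mathcal H$. Let $\mathcal N$ be the set of the $k=m-q$ senders selected by worker $i$. Let $r_j$ be the model it received from $j$, minus $x_t^i$. Then

$$\tilde x_t^i-\bar x_t=\frac1k\sum_{j\in\mathcal N}r_j-\frac1h\sum_{j\in\mathcal H}r_j .$$

Since $h\ge k$, we can match the elements of $\mathcal N\setminus\mathcal H$ to distinct elements of $\mathcal H\setminus\mathcal N$. By the choice of $\mathcal N$, each partner's vector is at least as long. Hence $\|\tilde x_t^i-\bar x_t\|\le\sum_{j\in\mathcal H}\omega_j\|r_j\|$, where

- $\omega_j=1/h+1/k$ on $\mathcal H\setminus\mathcal N$, which has at most $q$ elements;
- $\omega_j=1/k-1/h\le q/(kh)$ on $\mathcal H\cap\mathcal N$.

Using $q/k\le1/9$ and $1\le h/k\le10/9$,

$$h\sum_j\omega_j^2\le\frac qk\cdot\frac{(h+k)^2}{hk}+\frac{q^2}{kh}\le\frac{4.02}9+\frac1{81}\le0.46 .$$

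The average over $i\in\mathcal H$ of $\sum_{j\in\mathcal H}\|x_t^j-x_t^i\|^2$ is $2hQ_t$. By Cauchy–Schwarz,

$$\frac1h\sum_{i\in\mathcal H}\|\tilde x_t^i-\bar x_t\|^2\le0.92\,Q_t .$$

Write $x_{t+1}^i=\bar x_t-\eta\nabla f(\bar x_t)+d_t^i$, and let $J_t=\frac1h\sum_{i\in\mathcal H}\|d_t^i\|^2$. The inequality $\|a+a'\|^2\le\frac{26}{25}\|a\|^2+26\|a'\|^2$ gives

$$J_t\le0.96\,Q_t+\frac{26\eta^2}h\sum_{i\in\mathcal H}\|v_t^i-\nabla f(\bar x_t)\|^2 .$$

Since $Q_1=0$ and $Q_{t+1}\le J_t$, summation yields $\sum_tQ_t\le\sum_tJ_t\le650\,\eta^2Y$.

The mean of the $d_t^i$ has squared norm at most $J_t$. Smoothness and $\eta\le1/L$ therefore give

$$f(\bar x_{t+1})\le f(\bar x_t)-\frac\eta2\|\nabla f(\bar x_t)\|^2+\frac{J_t}{2\eta}.$$

Summing over $t$ proves the bound on $X$. ∎

### A.2 Proof of Lemma 2

Fix $T$ and $I$. Put $\Gamma=\Gamma_T(I)$ and

$$\beta=\frac1{m-4b}-\frac1m\le\frac{20b}{m^2}.$$

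By (5), $\Gamma_t(I)\le\Gamma$ for $t\le T$.

**Step 1: up to time $T$, we have $\gamma\le\max\{\gamma_0,12\Gamma\}$.** It suffices to show that no reset occurs once $\gamma\ge3\Gamma$. Each value of $\gamma$ starts with $w=\mathbf 1$. We show that the filter then preserves

$$\sum_{j\in I}(1-w_j)\le\sum_{j\notin I}(1-w_j). \tag{6}$$

The right side is at most $b$, so (6) implies $|w|\ge m-2b$.

Assume (6) before a pass, and let $\rho\le b$ be its right side. The total weights $W_I$ on $I$ and $W_{I^c}$ on its complement satisfy

$$\frac{W_{I^c}}{W_I}\le\frac{b-\rho}{m-b-\rho}\le\frac14 .$$

Let $\alpha_j=\langle e,a_t^j-\bar a_w\rangle$, and let $\bar\alpha$ be its $w$-weighted mean on $I$. Let $\lambda_I$ and $\lambda_{I^c}$ be the sums of $w_j\alpha_j^2$ over $I$ and its complement. Since $W_I\bar\alpha=-\sum_{j\notin I}w_j\alpha_j$, Cauchy–Schwarz gives $W_I\bar\alpha^2\le\lambda_{I^c}/4$. Also, because $w_j\le1$,

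$$\sum_{j\in I}w_j(\alpha_j-\bar\alpha)^2\le\min_{a\in\mathbb R}\sum_{j\in I}(\alpha_j-a)^2\le\Gamma .$$

Thus $\lambda_I\le\Gamma+\lambda_{I^c}/4$. If $\lambda_I>\lambda_{I^c}$, then $\lambda_I+\lambda_{I^c}\le8\Gamma/3\le\gamma$, contradicting the loop condition. So $\lambda_I\le\lambda_{I^c}$. The pass removes weight $\lambda_I/\tau_{\max}$ from $I$ and $\lambda_{I^c}/\tau_{\max}$ from its complement, which preserves (6).

This also proves that the loop terminates, since each pass sets a positive weight to zero and there are finitely many resets.

**Step 2: an invariant.** After the filter at time $t$, we have $|w|\ge m-2b$ and $\lambda_{\max}(\Sigma_t(w))\le\gamma$. Let $z$ be supported on $\operatorname{supp}w$ with $\sum_jz_j=0$. Then $A_tz=\sum_jz_j(a_t^j-\bar a_w)$, so

$$\|A_{t-1}z\|^2\le\|A_tz\|^2\le\gamma\|z\|_w^2. \tag{7}$$

In particular, the correction step has a strictly concave objective and a unique maximizer. For $y\in\mathcal Y(w)$, direct expansion gives

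$$\Big\|y-\frac w{|w|}\Big\|_w^2=\|y\|_w^2-\frac1{|w|}\le\|y\|_w^2-\frac1m. \tag{8}$$

We claim that, with the values of $(w,\gamma)$ at the end of time $t$,

$$E_t(y)\le4\gamma\Big(\|y\|_w^2-\frac1m+3\beta\Big)\qquad\text{for all }y\in\mathcal Y(w). \tag{9}$$

For $t=0$ this follows from (8). Assume it at time $t-1$ with $(w,\gamma)$, and let $(w',\gamma')$ be the values after the filter at time $t$.

**Step 3: filtering preserves the invariant.** We show that

$$E_{t-1}(y)\le4\gamma'\Big(\|y\|_{w'}^2-\frac1m+3\beta\Big)\qquad\text{for all }y\in\mathcal Y(w'). \tag{10}$$

If there was no reset, then $\gamma'=\gamma$ and $w'\le w$, and (10) is immediate.

Otherwise $\gamma'\ge4\gamma$. Let $w^\circ=\min(w,w')$ coordinatewise and $y^\circ=w^\circ/|w^\circ|$. Then $|w^\circ|\ge m-4b$, and $y^\circ$ lies in both $\mathcal Y(w)$ and $\mathcal Y(w')$. Both $\|y^\circ\|_w^2$ and $\|y^\circ\|_{w'}^2$ are at most $1/|w^\circ|\le1/m+\beta$. The induction hypothesis gives $E_{t-1}(y^\circ)\le16\gamma\beta\le4\gamma'\beta$.

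For $y\in\mathcal Y(w')$, use (7), and then apply (8) to both $y$ and $y^\circ$:

$$E_{t-1}(y)\le2E_{t-1}(y^\circ)+2\gamma'\|y-y^\circ\|_{w'}^2\le8\gamma'\beta+4\gamma'\Big(\|y\|_{w'}^2-\frac1m\Big)+4\gamma'\beta .$$

This is (10).

**Step 4: the new output preserves the invariant.** Let $\phi(y)=E_{t-1}(y)-4\gamma'\|y\|_{w'}^2$. Take $y\in\mathcal Y(w')$ and set $z=y-y_t$. Since $y_t$ maximizes the quadratic $\phi$ on this affine space, the linear term in $z$ vanishes:

$$\phi(y)=\phi(y_t)+\|A_{t-1}z\|^2-4\gamma'\|z\|_{w'}^2 .$$

By the definition of $v_t$, we have $E_t(y)=E_{t-1}(y)+\|\sum_jz_jg_t^j\|^2$. Hence, by (7),

$$E_t(y)-4\gamma'\|y\|_{w'}^2=\phi(y_t)+\|A_tz\|^2-4\gamma'\|z\|_{w'}^2\le\phi(y_t).$$

By (10), $\phi(y_t)\le4\gamma'(3\beta-1/m)$. This proves (9) at time $t$.

**Step 5: conclusion.** Take the final $(w,\gamma)$. Define $y^*_j=w_j/W_I$ for $j\in I$ and $y_j^*=0$ otherwise. Since $W_I\ge m-3b$,

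$$\|y^*\|^2\le\|y^*\|_w^2=\frac1{W_I}\le\frac1m+\beta .$$

Thus (9) gives $E_T(y^*)\le16\gamma\beta$. Moreover, $\|y^*-\mathbf 1_I/|I|\|^2=\|y^*\|^2-1/|I|\le\beta$. By (5) and Step 1,

$$\Big\|V_T-\frac{A_T\mathbf 1_I}{|I|}\Big\|\le\sqrt{16\gamma\beta}+\sqrt{\Gamma\beta}\le(\sqrt{192}+1)\sqrt{\beta\max\{\Gamma,\gamma_0\}} .$$

Squaring and using $\beta\le20b/m^2$ completes the proof. ∎

### A.3 Proof of Lemma 3

By scaling, take $s=1$. We use the barrier method of [25, 26], with a potential of the kind used in [27]. To manage with two moments, we truncate the noise at a random level adapted to the barrier.

Let $\mu=10^4h$. For an $h\times h$ matrix $M\succeq0$, define

$$\Psi(M)=\min_{z>\lambda_{\max}(M)}\big\{z+\mu\operatorname{tr}(z\,\mathrm{Id}-M)^{-1}\big\}.$$

Then $\Psi(M)\ge\lambda_{\max}(M)$ and $\Psi(0)=200h$. At the minimizer $z$, the matrix $R=(z\,\mathrm{Id}-M)^{-1}$ satisfies

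$$\mu\operatorname{tr}R^2=1,\qquad\operatorname{tr}R\le\sqrt{h\operatorname{tr}R^2}=\frac1{100}. \tag{11}$$

We will recursively split $\Xi_t=U_t+O_t$ and set $M_t=M_{t-1}+U_t^\top U_t$, with $M_0=0$. We will also construct diagonal matrices $\Lambda_t$ such that

$$O_t^\top O_t\preceq\Lambda_t,\qquad\mathbb E[\Lambda_t\mid\mathcal F_{t-1}]\preceq C\,\mathrm{Id},\qquad\mathbb E[\Psi(M_t)\mid\mathcal F_{t-1}]\le\Psi(M_{t-1})+C. \tag{12}$$

Since $\Xi_t^\top\Xi_t\preceq2U_t^\top U_t+2O_t^\top O_t$, the lemma then follows with $u=2\Psi(M_T)$ and $\Lambda=2\sum_t\Lambda_t$.

**Step 1: the splitting.** Condition on $\mathcal F_{t-1}$ for the rest of the proof. Let $z$ and $R$ correspond to $M_{t-1}$, and let $\xi_1,\dots,\xi_h$ be the columns of $\Xi_t$. For $k\in\{16,32,64,\dots\}$, put

$$R_k=(R^{-1}+k\,\mathrm{Id})^{-1}.$$

This matrix commutes with $R$, and it satisfies $R_k\preceq R$ and $R_k\preceq k^{-1}\mathrm{Id}$.

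Call column $j$ *$k$-large* if $kR_{jj}\|\xi_j\|^2>1$. Let $U^{(k)}$ be $\Xi_t$ with its $k$-large columns replaced by zero. Call $k$ *admissible* if at most $k$ columns are $k$-large and

$$\|U^{(k)}R_k^{1/2}\|_F^2\le\tfrac12 .$$

Every sufficiently large $k$ is admissible. Let $\kappa$ be the least admissible value, and set

$$U_t=U^{(\kappa)},\qquad O_t=\Xi_t-U_t,\qquad\Lambda_t=\kappa\operatorname{diag}(\|\xi_1\|^2,\dots,\|\xi_h\|^2).$$

The matrix $O_t$ has at most $\kappa$ nonzero columns. Cauchy–Schwarz therefore gives $O_t^\top O_t\preceq\Lambda_t$.

**Step 2: the probability of inadmissibility.** We show that, for every $i$ and $k$,

$$\Pr(k\text{ is not admissible}\mid\xi_i)\le2e^{-k/100}+512\operatorname{tr}R_k^2. \tag{13}$$

We use the Chernoff bound $\Pr(Z\ge a)\le\exp(-a+(e-1)\mathbb EZ)$, valid for a sum $Z$ of independent $[0,1]$-valued variables.

By Markov's inequality and (11), the expected number of $k$-large columns $j\ne i$ is at most $k/100$. So fewer than $k$ of them are $k$-large, except with probability at most $e^{-k/100}$. This gives the first admissibility condition.

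For the second, let $\tilde\xi_j$ be column $j$ of $U^{(k)}$ and $\rho_j$ column $j$ of $R_k^{1/2}$. Then

$$U^{(k)}R_k^{1/2}=\sum_j\tilde\xi_j\rho_j^\top,\qquad\|\rho_j\|^2\le R_{jj},\qquad\|\tilde\xi_j\rho_j^\top\|_F\le k^{-1/2}.$$

We bound three parts of this sum.

*The term $j=i$.* Its norm is at most $k^{-1/2}\le1/4$.

*The means of the other terms.* Since $\mathbb E\xi_j=0$,

$$\|\mathbb E\tilde\xi_j\|\le\mathbb E\big[\|\xi_j\|\,\mathbf 1\{j\text{ is }k\text{-large}\}\big]\le\sqrt{kR_{jj}} .$$

Using $R_k\preceq k^{-1}\mathrm{Id}$,

$$\Big\|\sum_{j\ne i}(\mathbb E\tilde\xi_j)\rho_j^\top\Big\|_F^2\le\frac1k\sum_jkR_{jj}\le\frac1{100}.$$

*The centered terms.* For $j\ne i$, let $H_j=(\tilde\xi_j-\mathbb E\tilde\xi_j)\rho_j^\top$. These matrices are independent of one another and of $\xi_i$. They satisfy $\|H_j\|_F^2\le4/k$ and $\sum_j\mathbb E\|H_j\|_F^2\le1/100$. The Chernoff bound gives

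$$\Pr\Big(\sum_j\|H_j\|_F^2>\frac1{16}\Big)\le\exp\Big(-\frac k4\Big(\frac1{16}-\frac{e-1}{100}\Big)\Big)\le e^{-k/100}.$$

The inner products $\langle H_j,H_l\rangle$ for distinct pairs $j<l$ have mean zero and are uncorrelated. Each has second moment at most $(R_k)_{jl}^2$. Chebyshev's inequality gives

$$\Pr\Big(\sum_{j\ne l}\langle H_j,H_l\rangle>\frac1{16}\Big)\le256\cdot2\operatorname{tr}R_k^2 .$$

Outside these two events, $\|\sum_jH_j\|_F^2\le1/8$. The three parts then have total norm at most $\frac14+\frac1{10}+\frac1{\sqrt8}<\frac1{\sqrt2}$. This proves (13).

**Step 3: the diagonal term.** For $a>0$, summing over powers of two gives

$$\sum_k\frac k{(a+k)^2}\le\sum_{k\le a}\frac k{a^2}+\sum_{k>a}\frac1k\le\frac4a .$$

Applying this to the eigenvalues of $R^{-1}$ yields $\sum_kk\operatorname{tr}R_k^2\le4\operatorname{tr}R$. Since $\kappa=16+\sum_{k<\kappa}k$, (13) implies

$$\mathbb E[\kappa\mid\xi_i]\le16+\sum_kk\big(2e^{-k/100}+512\operatorname{tr}R_k^2\big)\le C .$$

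Hence $\mathbb E\kappa\le C$ and $\mathbb E[\kappa\|\xi_i\|^2]\le C$. This is the second claim in (12).

**Step 4: the potential.** By admissibility, $F=R_\kappa^{1/2}U_t^\top U_tR_\kappa^{1/2}$ satisfies $0\preceq F\preceq\frac12\mathrm{Id}$. Thus $(z+\kappa)\mathrm{Id}-M_t=R_\kappa^{-1}-U_t^\top U_t$ is positive definite, and $(\mathrm{Id}-F)^{-1}\preceq\mathrm{Id}+2F$. Using $z+\kappa$ in the definition of $\Psi(M_t)$,

$$\Psi(M_t)\le z+\kappa+\mu\operatorname{tr}R_\kappa+2\mu\|U_tR_\kappa\|_F^2\le\Psi(M_{t-1})+\kappa+2\mu\|U_tR\|_F^2 .$$

Furthermore,

$$\|U_tR\|_F^2\le2\operatorname{tr}(R^2\Xi_t^\top\Xi_t)+2\operatorname{tr}(R^2\Lambda_t).$$

We have $\mathbb E\,\Xi_t^\top\Xi_t\preceq\mathrm{Id}$ and $\mathbb E\Lambda_t\preceq C\,\mathrm{Id}$. So the right side has expectation at most $C\operatorname{tr}R^2=C/\mu$. This proves the last claim in (12). ∎

### A.4 Proof of Theorem 1

An iteration uses $\lfloor S/(2T)\rfloor\ge1$ rounds for sampling and $D$ rounds for the exchange. The total is at most $S$. Put $s^2=\sigma^2/n$, so that $s^2\le4T\sigma^2/(KS)$.

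**Decomposition.** For $j\in\mathcal H$, write

$$g_t^j=\nabla f(\bar x_t)+\big[\nabla f_j(\bar x_t)-\nabla f(\bar x_t)\big]+\big[\nabla f_j(x_t^j)-\nabla f_j(\bar x_t)\big]+\big[g_t^j-\nabla f_j(x_t^j)\big].$$

Stacking over $t$, the $Tp\times h$ matrix of honest histories becomes

$$A=\theta\mathbf 1^\top+P+W+\Xi,$$

where $\theta=(\nabla f(\bar x_1),\dots,\nabla f(\bar x_T))$ and $P,W,\Xi$ collect the three brackets. Every honest aggregator receives these same columns. By Assumption 1 and Lemma 1,

$$P\mathbf 1=0,\qquad q\|P\|_F^2\le qh(TG^2+B^2X),\qquad\|W\|_F^2\le650\,h\eta^2L^2Y. \tag{14}$$

The execution through iteration $t-1$ determines all the points $x_t^j$. Given this past, the noise vectors at iteration $t$ are independent and centered, with expected squared norm at most $s^2$. Lemma 3 therefore provides $u$ and $\Lambda$ with $\Xi^\top\Xi\preceq u\,\mathrm{Id}+\Lambda$. Define

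$$Z=\frac{qu+\operatorname{tr}\Lambda+q\gamma_0}{m^2}+\Big\|\frac{\Xi\mathbf 1}h\Big\|^2 .$$

Since $\gamma_0=s^2$ and $\mathbb E\|\Xi\mathbf 1/h\|^2\le Ts^2/h$,

$$\mathbb EZ\le Cs^2\Big(\frac Tm+\delta\Big). \tag{15}$$

**A comparison set.** Obtain $I$ from $\mathcal H$ by deleting the $q$ indices with the largest $\Lambda_{jj}$. Then $|I|\ge m-2q$ and $q\max_{j\in I}\Lambda_{jj}\le\operatorname{tr}\Lambda$. The set $I$ depends on the whole execution. This is allowed, because Lemma 2 holds for all sets simultaneously. By (5),

$$q\,\Gamma_T(I)\le3\big(q\|P\|_F^2+q\|W\|_F^2+qu+\operatorname{tr}\Lambda\big). \tag{16}$$

The vector $z=\mathbf 1_I/|I|-\mathbf 1/h\in\mathbb R^{\mathcal H}$ satisfies $\|z\|^2=q/(h(h-q))\le2q/m^2$ and $\|z\|_\infty\le2/m$. Hence

$$\frac{A\mathbf 1_I}{|I|}-\theta=Pz+\frac{W\mathbf 1_I}{|I|}+\Xi z+\frac{\Xi\mathbf 1}h,\qquad\|\Xi z\|^2\le\frac{2qu+4\operatorname{tr}\Lambda}{m^2}. \tag{17}$$

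**Combining the bounds.** Apply Lemma 2, with $b=2q\le m/5$, to each honest worker's aggregator. Together with (14), (16) and (17), it gives

$$Y\le C_1\big(\delta TG^2+\delta B^2X+\eta^2L^2Y+Z\big)$$

in every execution, for an absolute constant $C_1\ge1$. Take $c_0=1/(2600\,C_1)$ and substitute $X\le2\Delta/\eta+650Y$. The coefficient of $Y$ on the right is then at most $650C_1c_0+C_1c_0^2\le1/2$. Therefore $Y\le C(L\Delta+\delta TG^2+Z)$.

By Lemma 1 and (15),

$$\frac1T\,\mathbb E\Big[X+L^2\sum_tQ_t\Big]\le C\Big(\frac{L\Delta}T+\frac{T\sigma^2}{mKS}+\frac{\delta\sigma^2}{KS}+\delta G^2\Big).$$

Finally, the choice of $T$ gives

$$\frac{L\Delta}T\le\frac{4DL\Delta}S+\sqrt{\frac{L\Delta\sigma^2}{mKS}},\qquad\frac{T\sigma^2}{mKS}\le\sqrt{\frac{L\Delta\sigma^2}{mKS}}+\frac{\sigma^2}{mKS}.$$

This proves (3). ∎

### A.5 Proof of Corollary 2

The first condition is equivalent to $DL\Delta/S\le\sqrt{L\Delta\sigma^2/(mKS)}$. The second is equivalent to $\sigma^2/(KS)\le\sqrt{L\Delta\sigma^2/(mKS)}$. Substitute both into (3). ∎

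### A.6 Proof of Theorem 3

Take $x^0=0$. It suffices to prove the bound separately for each of the three summands in (4), capped at $L\Delta$.

**The leading term.** We use [6, Theorem 3]. For $\epsilon\le c\sqrt{L\Delta}$, it states that every randomized algorithm needs at least $cL\Delta\sigma^2/\epsilon^4$ stochastic gradient queries to guarantee $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The guarantee is over all $L$-smooth functions with initial gap at most $\Delta$, in sufficiently high dimension, and all unbiased oracles of variance at most $\sigma^2$.

Give every worker the same function and corrupt nobody. One machine can simulate the protocol with $mKS$ queries and return the output of a random worker. By Jensen's inequality, the worst-case risk is at least $c\min\{L\Delta,\sqrt{L\Delta\sigma^2/(mKS)}\}$.

**The other two terms.** We use an indistinguishability argument, in the spirit of [8, 14]. Work in one dimension with the sample loss $\frac L2x^2-\zeta x$.

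In instance 1, all workers are honest and $\zeta$ has overall mean $a$, where $a^2\le L\Delta$. Draw the $KS$ samples of each worker in advance, and let $\mathcal B$ be the set of workers with a nonzero sample. We will arrange that $\Pr(|\mathcal B|\le q)\ge1/2$.

In instance 0, every honest sample is zero. Before the run, the attacker simulates the samples of instance 1. If $|\mathcal B|\le q$, it corrupts $\mathcal B$ and makes these workers follow the protocol on the simulated samples. Otherwise it corrupts nobody.

Use the same internal randomness in both instances. When $|\mathcal B|\le q$, the two executions coincide. The two gradients are $Lx-a$ and $Lx$, and $(Lx-a)^2+(Lx)^2\ge a^2/2$ for every $x$. At least $9m/10$ workers are honest in both executions. So the two risks sum to at least

$$\frac12\cdot\frac9{10}\cdot\frac{a^2}2,$$

and one of them is at least $a^2/10$. By averaging, the attacker's random choices can be fixed.

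It remains to specify instance 1.

- **Noise.** Let $\pi=(q+1)/(2mKS)$ and $a^2=\min\{L\Delta,\pi\sigma^2\}$. At every worker, $\zeta=a/\pi$ with probability $\pi$, and $\zeta=0$ otherwise. The data are identically distributed, with variance at most $\sigma^2$. Since $\mathbb E|\mathcal B|\le(q+1)/2$, Markov's inequality gives $\Pr(|\mathcal B|\le q)\ge1/2$. This yields the term $(\delta+1/m)\sigma^2/(KS)$.

- **Heterogeneity.** For $q\ge1$, let $a^2=\min\{L\Delta,\delta G^2\}$. Set $\zeta\equiv a/\delta$ at $q$ fixed workers and $\zeta\equiv0$ at the others. There is no noise, and the gradient dissimilarity is at most $a^2/\delta\le G^2$. This yields the term $\delta G^2$.

This proves (4).

For the last assertion, the condition $S\ge D^2mKL\Delta/\sigma^2$ makes the transient term in (3) at most the leading term. Also, returning $x^0$ has risk at most $2L\Delta$. Choosing whichever of these two protocols has the better bound matches (4) up to an absolute constant. ∎
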